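# Nonnegative preconditioning of a PSD quadratic form: the exact gap in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hladík, Hartman and Zamani bound the maximum of a convex quadratic form $\|Gx\|_2^2$ on a polytope in $\mathbb R^n$ through the maximum norm of a preconditioned factor, and they ask how large the gap is. We answer this for their nonnegative case, in which $Gx\ge0$ on the polytope. For all sufficiently large $n$, the worst-case ratio of the best bound to the maximum is an explicit number $\rho_n=(\sqrt n+1)/2-O(n^{-1/2})$, equal to $(\sqrt n+1)/2$ when $n$ is a square. Essentially one matrix guarantees this ratio on all such instances. Using $o(n^{3/2})$ rows instead of $n$ gives no asymptotic improvement. We also prove their conjecture that recognizing the admissible preconditioners is co-NP-hard.

**Keywords** Convex quadratic form · Upper bound · Maximum norm · Preconditioning · Spherical covering · NP-hardness

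## 1 Introduction

Let $\mathcal M\subset\mathbb R^n$ be a polytope and let $A=G^TG$ be positive definite, where $G\in\mathbb R^{n\times n}$. We study upper bounds on

$$f^*=\max_{x\in\mathcal M}x^TAx=\max_{x\in\mathcal M}\|Gx\|_2^2 .$$

Computing $f^*$ is NP-hard [8]. Hladík and Hartman [5] replaced the Euclidean norm by the maximum norm, which leads to linear programs. Hladík, Hartman and Zamani [6] showed that the resulting bound is at most $nf^*$.

**Upper bound.** Two classes of preconditioners are introduced in [6]. The class $\mathcal B$ consists of the matrices $B\in\mathbb R^{n\times n}$ with $\|x\|_2\le\sqrt n\|Bx\|_\infty$ for all $x$. The larger class $\mathcal B^+$ requires this only for $x\ge0$. If $Gx\ge0$ on $\mathcal M$, then

$$f^*\le g^+:=n\cdot\inf_{B\in\mathcal B^+}\ \max_{x\in\mathcal M}\|BGx\|_\infty^2 .$$

The gap of the preconditioned bounds is left open in [6], and membership in $\mathcal B^+$ is conjectured to be co-NP-hard.

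**Results.** Define

$$\rho_n:=\min_{\gamma\ge0}\ \max_{t\in\{1,\dots,n\}}\frac{t(\gamma^2+2\gamma+n)}{(\gamma+t)^2}. \tag{1}$$

We prove that, for all sufficiently large $n$, the supremum of $g^+/f^*$ over the nonnegative instances is exactly $\rho_n$. The number of facets of $\mathcal M$ is not restricted. On the same instances, the worst-case ratio for $\mathcal B$ is at least $n/2$.

Behind this is an extremal problem. Let $\mathcal S:=\{x\ge0;\ \|x\|_2=1\}$ and define the *distortion* of $B\in\mathbb R^{m\times n}$ by

$$\rho(B):=\frac{\max_{x\in\mathcal S}\|Bx\|_\infty^2}{\min_{x\in\mathcal S}\|Bx\|_\infty^2},$$

with $\rho(B)=\infty$ if the denominator vanishes. Theorem 1 finds all square matrices of least distortion for large $n$. Theorem 2 shows that the least distortion decreases in steps as rows are added. Proposition 2 proves the conjecture.

**Earlier work.** Approximating the Euclidean norm by a combination of the $\ell_1$-norm and the maximum norm is classical; see [3]. The closest results come from robust optimization. Ben-Tal, El Housni and Goyal [2] dominate $\mathcal S$ entrywise by a simplex whose vertices have norm $O(n^{1/4})$. They also prove a lower bound for dominating budget sets. Thomä, Walther and Schiffer [7] use simplices with vertices $v_0$ and $v_0+r_ie_i$ and obtain the squared norm $(\sqrt n+1)/2$.

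The matrix of Sect. 2 is the construction of [7] in dual form, refined slightly by integrality, so we do not claim that upper bound as new. Our main contribution is the matching lower bound for arbitrary matrices, with its equality case. The step of sampling a set and deleting its bad elements is the alteration method [1].

**Notation.** We write $e$ for the vector of ones, $e_j$ for the $j$th canonical unit vector, and $e_J:=\sum_{j\in J}e_j$. Rows, columns and principal submatrices of $Y$ are $Y_{i*}$, $Y_{*j}$ and $Y_{JJ}$. The Hadamard product is $\circ$ and the Frobenius norm is $\|\cdot\|_F$. Absolute values are entrywise. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$. They may depend on fixed parameters, but are uniform in the matrices, vectors and index sets involved.

## 2 Upper bounds by a nonnegative matrix

Let $n\ge2$. The mean of $e_J$ over all $t$-element sets $J$ containing $j$ is

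$$v_{j,t}:=\frac{n-t}{n-1}\,e_j+\frac{t-1}{n-1}\,e .$$

**Lemma 1** *There are $\alpha,\beta>0$ and weights $\lambda_1,\dots,\lambda_n\ge0$ with sum one such that the vectors $u_j:=\alpha e_j+\beta e$ have unit length and the following hold.*

*(a) $\alpha+\beta t\ge\sqrt{t/\rho_n}$ for $t=1,\dots,n$, with equality if $\lambda_t>0$.*

*(b) $\sum_t\lambda_tv_{j,t}/\sqrt t=u_j/\sqrt{\rho_n}$.*

*(c) $\frac{\sqrt n+1}2-O(n^{-1/2})\le\rho_n\le\frac{\sqrt n+1}2$, with equality on the right if $n$ is a square.*

*(d) Both $\alpha$ and $\beta\sqrt n$ tend to $1/\sqrt2$, and $t=(1+o(1))\sqrt n$ whenever $\lambda_t>0$.*

*Proof* Let $w=\sum_t\lambda_tv_{1,t}/\sqrt t$ be the shortest vector in the convex hull of the vectors $v_{1,t}/\sqrt t$. Put $u_1:=w/\|w\|_2=\alpha e_1+\beta e$, so that $\alpha,\beta\ge0$. Then $u_1^Tv_{1,t}/\sqrt t\ge\|w\|_2$, with equality if $\lambda_t>0$. Every other unit vector $u$ satisfies

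$$\min_t u^Tv_{1,t}/\sqrt t\le u^Tw<\|w\|_2 .$$

If $u$ has the direction $\gamma e_1+e$, then $t/(u^Tv_{1,t})^2$ is the fraction in (1). Taking $\gamma=\sqrt n$ and using $(\gamma+t)^2\ge4\gamma t$ gives $\|w\|_2^{-2}\le(\sqrt n+1)/2<n$. Either of $\alpha=0$ and $\beta=0$ would give $\|w\|_2^{-2}=n$. Hence $\alpha,\beta>0$, the minimizer in (1) is $\alpha/\beta$, and $\rho_n=\|w\|_2^{-2}$. This proves (a), (b) and the upper bound in (c). The rest of (c) follows by taking $t=\lceil\sqrt n\rceil$ in

$$\rho_n\ge\frac t{\|v_{1,t}\|_2^2}=\frac{n-1}{2\sqrt n-2+(t-\sqrt n)^2/t}.$$

For the same $t$, part (a) gives $\alpha+\beta\sqrt n\ge\sqrt2-o(1)$. Since $\alpha^2+n\beta^2\le1$, both terms tend to $1/\sqrt2$. Finally, every integer minimizer of $(\alpha+\beta t)/\sqrt t$ lies within distance one of $\alpha/\beta$. □

Put $U:=\alpha I_n+\beta ee^T$. Its rows and columns are the vectors $u_j$.

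**Proposition 1** *We have $\max_{x\in\mathcal S}\|Ux\|_\infty=1$ and $\rho(U)=\rho_n$.*

*Proof* The first claim holds because the rows lie in $\mathcal S$. Let $x\ge0$ with $\|x\|_\infty=1$. Write $x=\int_0^1e_{J(r)}\,dr$, where $J(r):=\{j;\ x_j>r\}$. Lemma 1(a) gives

$$\|Ux\|_\infty=\int_0^1(\alpha+\beta|J(r)|)\,dr\ge\rho_n^{-1/2}\int_0^1\|e_{J(r)}\|_2\,dr\ge\rho_n^{-1/2}\|x\|_2 .$$

Equality holds for $x=e_J$ with $\lambda_{|J|}>0$. □

## 3 Lower bounds for square preconditioners

**Theorem 1** *There is $n_0$ such that $\rho(B)\ge\rho_n$ for all $n\ge n_0$ and all $B\in\mathbb R^{n\times n}$. Equality holds if and only if $B$ is obtained from a positive multiple of $U$ by permuting and negating rows.*

Taking cap centers as rows gives a geometric form of the theorem. For $n\ge n_0$, the least angular radius of $n$ equal spherical caps covering $\mathcal S$ is $\arccos\rho_n^{-1/2}$. The consequence for the gap is as follows.

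**Corollary 1** *Let $n\ge2$. If $Gx\ge0$ on $\mathcal M$, then $g^+\le\rho_nf^*$. For $n\ge n_0$, the factor $\rho_n$ cannot be decreased, even when $A=G=I_n$. If $\mathcal B^+$ is replaced by $\mathcal B$, no factor below $n/2$ is valid.*

*Proof* By Proposition 1, the matrix $\sqrt{\rho_n/n}\,U$ lies in $\mathcal B^+$ and gives a bound of at most $\rho_nf^*$.

Conversely, let $G=I_n$ and let $\mathcal M$ be the convex hull of a finite $\zeta$-net in $\mathcal S$. Then $f^*=1$. Given $B$, put $\mu:=\max_{x\in\mathcal S}\|Bx\|_\infty$. The positive and negative parts of each row have norm at most $\mu$, so each row has norm at most $\sqrt2\mu$. Therefore

$$\max_{x\in\mathcal M}\|Bx\|_\infty\ge(1-\sqrt2\zeta)\mu .$$

If $B\in\mathcal B^+$ and $n\ge n_0$, then $n\mu^2\ge\rho(B)\ge\rho_n$.

If $B\in\mathcal B$, then $\|B^{-1}y\|_2^2\le n$ for every sign vector $y$. Averaging gives $\|B^{-1}\|_F^2\le n$, and so $\|B\|_F^2\ge n$ by the Cauchy–Schwarz inequality. Some row has norm at least one, whence $n\mu^2\ge n/2$. Let $\zeta\to0$ in both cases. □

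The rest of this section proves Theorem 1, and $n$ is assumed large throughout. We test $B$ on vectors with a random support of size about $\sqrt n$. One test shows that most rows of an optimal matrix are near rows of $U$. A finer test, combined with an exact averaging inequality, excludes all deviations from $U$.

### 3.1 Random supports

Choose $t$ with probability $\lambda_t$, and then choose a uniformly random $t$-element set $J\subseteq\{1,\dots,n\}$. By Lemma 1,

$$u_j^Te_J=\tau:=\sqrt{t/\rho_n}=\sqrt2+o(1)\quad(j\in J),\qquad \|v_{j,t}-\sqrt2u_j\|_2=o(1). \tag{2}$$

Conditionally on $t$ and on $j\in J$, a sum $c^Te_J$ has mean $c^Tv_{j,t}$. Its variance is at most $\frac tn\|c\|_2^2$, by the variance formula for sampling without replacement.

**Lemma 2** *Let the rows of $Y\in\mathbb R^{n\times n}$ have Euclidean norm at most one. Put*

$$Z:=\frac{\sqrt{\rho_n}}t\,\|(Y_{JJ})^Te\|_2,\qquad \Delta:=n(1-\mathbb EZ^2).$$

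*Then $\Delta\ge0$. If $\Delta\le0.01$ and all $Y_{jj}\ge\frac12$, then $\|Y-U\|_F^2=O(\Delta)$.*

*Proof* Since $\|(Y_{JJ})^Te\|_2^2=\sum_{j\in J}(e_J^TY_{*j})^2$, we have

$$n\,\mathbb EZ^2=\sum_jY_{*j}^TQ_jY_{*j},\qquad Q_j:=\rho_n\sum_t\frac{\lambda_t}t\,\mathbb E\big[e_Je_J^T\ \big|\ |J|=t,\ j\in J\big].$$

By (2) and Lemma 1(b), $Q_ju_j=u_j$. If $c\perp u_j$, then the conditional second moment of $c^Te_J$ is $o(1)\|c\|_2^2$. Hence $c^TQ_jc\le\frac12\|c\|_2^2$. Writing $Y=U\operatorname{diag}(a)+E$ with $E_{*j}\perp u_j$, we obtain

$$\Delta\ge\big(n-\|Y\|_F^2\big)+\tfrac12\|E\|_F^2 .$$

Both terms are nonnegative, which proves the first claim.

For the second claim, the $i$th entry of $(U\circ U)(a\circ a-e)$ is $\|Y_{i*}-E_{i*}\|_2^2-1$. Its absolute value is at most $1-\|Y_{i*}\|_2^2+3\|E_{i*}\|_2$. Since $U\circ U-\alpha^2I_n$ is positive semidefinite,

$$\|a\circ a-e\|_2\le\alpha^{-2}\big(\Delta+3\sqrt{2\Delta}\big).$$

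Moreover, $(\alpha+\beta)a_j\ge\frac12-\sqrt{2\Delta}>0$. Thus $\|a-e\|_2\le\|a\circ a-e\|_2$, and

$$\|Y-U\|_F\le\|a-e\|_2+\|E\|_F=O(\sqrt\Delta).\qquad\square$$

**Lemma 3** *Fix $\delta,\sigma>0$. Let $J$ be a uniformly random set of a given size $t=O(\sqrt n)$. If $y\ge0$, $\|y\|_2\le1$ and $\|y\|_\infty\le\delta$, then for large $n$*

$$\Pr\Big(y^Te_J>\frac tn\|y\|_1+\sigma\Big)\le2n^{-\sigma/(4\delta)} .$$

*Proof* Put $\theta:=(\ln n)/(4\delta)$. Maclaurin's inequality and the bound $\exp(r)\le1+r+r^2\exp(r)$ for $r\ge0$ give

$$\mathbb E\exp(\theta y^Te_J)\le\Big(\frac1n\sum_l\exp(\theta y_l)\Big)^t\le\exp\Big(\frac tn\theta\|y\|_1+\frac tn\theta^2n^{1/4}\Big).$$

The last term in the exponent tends to zero. Apply Markov's inequality. □

We use two special cases for our random set $J$. With $\delta=1$ and $\sigma=16$, scaling gives

$$\Pr\big(|y|^Te_J>18\|y\|_2\big)\le2n^{-4}\qquad\text{for every }y\in\mathbb R^n. \tag{3}$$

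Next, let $b\ge0$ and $\|b\|_2\le1$. Call an index $l$ *heavy* for $b$ if $b_l>1/400$, and *light* otherwise. There are at most $400^2$ heavy indices. Except with probability $2n^{-4}$,

$$\sum_{l\in J,\ l\text{ light}}b_l\le\frac tn\|b\|_1+0.04\le1.05 . \tag{4}$$

Fix $\eta\in(0,1)$. For such a vector $b$ and for $j\in J$, call the pair $(b,j)$ *regular* if

$$b^Te_J\le\sqrt2\,b^Tu_j+\eta\qquad\text{and}\qquad\sum_{l\in J\setminus\{j\},\ b_l>1/(\eta\sqrt n)}b_l\le2\eta .$$

**Lemma 4** *(a) The probability that $j\in J$ and $(b,j)$ is not regular is $O(1/n)$.*

*(b) Let $(b,j)$ be regular. If $z$ is supported on $J$, $\|z\|_\infty\le1$ and $\|z\|_1\le\eta^2\sqrt n$, then*

$$b^T(e_J+z)\le b^T(\sqrt2u_j+z_je_j)+4\eta .$$

*Proof* Condition on $t$ and on $j\in J$. The first sum in the definition has mean $\sqrt2b^Tu_j+o(1)$. The second has mean at most $(1+o(1))\eta$, because its terms satisfy $b_l\le\eta\sqrt n\,b_l^2$. Both variances are at most $t/n$. By Chebyshev's inequality, the conditional failure probability is $O(n^{-1/2})$. Multiplying by $\Pr(j\in J)=O(n^{-1/2})$ proves (a).

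For (b), consider $\sum_{l\ne j}b_lz_l$. The indices with $b_l\le1/(\eta\sqrt n)$ contribute at most $\eta$, and the others at most $2\eta$. □

### 3.2 Approximate structure of an optimal matrix

From now on let $B\in\mathbb R^{n\times n}$ satisfy $\rho(B)\le\rho_n$, and scale it so that $\max_{x\in\mathcal S}\|Bx\|_\infty=1$. Then

$$\|x\|_2\le\sqrt{\rho_n}\,\|Bx\|_\infty\qquad\text{for all }x\ge0 . \tag{5}$$

In view of Proposition 1, it suffices to show that $B=U$ up to the order and signs of the rows.

Let $\mathcal R$ be the list of the $2n$ positive and negative parts of the rows of $B$. These are nonnegative vectors of norm at most one, and $\|Bx\|_\infty\le\max_{b\in\mathcal R}b^Tx$ for $x\ge0$. Define $d_j:=\min_{b\in\mathcal R}\|b-u_j\|_2$. Then $d_j\le\sqrt2$ and

$$b^Tu_j\le1-\tfrac12\|b-u_j\|_2^2\le1-\tfrac12d_j^2\qquad(b\in\mathcal R). \tag{6}$$

**Lemma 5** *We have $\|d\|_2^2=o(n)$.*

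*Proof* Fix $\eta\in(0,1)$ and put $a_j:=d_j^2/10\le0.2$. Let $\xi_j=\pm a_j$ for $j\in J$, with independent fair signs, and let $\xi_j=0$ otherwise.

Let $D$ consist of those $j\in J$ that are heavy for some $b\in\mathcal R$ such that either $(b,j)$ is not regular or $|b^T\xi-b_j\xi_j|>\eta$. Given $t$ and $j\in J$, the last quantity has second moment at most $t/n$. There are $O(n)$ pairs $(b,j)$ with $j$ heavy for $b$. Lemma 4(a) and Chebyshev's inequality thus give $\mathbb E|D|=O(1)$. With probability $1-o(1)$, we have $|D|\le n^{1/4}$ and (4) holds for every $b\in\mathcal R$.

On this event, obtain $x$ from $e_J+\xi$ by setting the entries in $D$ to zero. If $b\in\mathcal R$ has no heavy index in $J\setminus D$, then $b^Tx\le1.2\cdot1.05<\sqrt2$. If it has such an index $j$, then (6) gives

$$b^Tx\le b^Te_J+b^T\xi\le\sqrt2\big(1-\tfrac12d_j^2\big)+a_j+2\eta\le\sqrt2+2\eta .$$

By (5), it follows that $\|e_J+\xi\|_2^2\le\rho_n(\sqrt2+2\eta)^2+2n^{1/4}$. Outside the event we still have $\|e_J+\xi\|_2^2\le2t$. Taking expectations,

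$$\frac{\mathbb Et}n\big(n+\|a\|_2^2\big)\le\big((1+\sqrt2\eta)^2+o(1)\big)\sqrt n .$$

As $\eta$ is arbitrary, $\|a\|_2^2=o(n)$. Hence $\|d\|_2^2=10\|a\|_1\le10\sqrt n\|a\|_2=o(n)$. □

### 3.3 Exact structure of an optimal matrix

Fix the constants

$$\varepsilon:=10^{-4},\qquad\kappa:=\varepsilon^2/2,\qquad\eta:=\kappa/20 .$$

Call a row of $B$ *close* to $j$ if one of its two parts is within distance $\frac15$ of $u_j$. A row is close to at most one index. Indeed, one part cannot serve two indices, since $\|u_j-u_l\|_2=1+o(1)$ for $j\neq l$. If both parts served an index, their inner product would be at least $\frac12-\frac25-\frac1{25}-o(1)>0$, although their supports are disjoint.

We divide the indices $j$ into three classes:

- $j$ is *weak* if $d_j>\varepsilon$;
- $j$ is *crowded* if $d_j\le\varepsilon$ and at least two rows are close to it;
- $j$ is *clean* if $d_j\le\varepsilon$ and exactly one row is close to it.

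Let $W$ and $C$ be the sets of weak and crowded indices, and put $k:=|W|$. Counting rows gives $(n-k-|C|)+2|C|\le n$. Together with Lemma 5, this yields

$$|C|\le k=o(n). \tag{7}$$

Permute and negate the rows so that, for each clean $j$, row $j$ has a positive part $y_j$ with $\|y_j-u_j\|_2=d_j$. Denote its negative part by $y_j'$, and let $k'$ be the number of clean $j$ with $y'_j\ne0$. The at most $4k$ parts of the remaining rows are called *spare*. Each spare vector has distance more than $\frac15$ from $u_j$ for every clean $j$.

For $j\in W\cup C$ put $y_j:=u_j$. Let $Y$ have the rows $y_1^T,\dots,y_n^T$, and define $Z$ and $\Delta$ as in Lemma 2.

Now let $D$ be the set of those $j\in J$ that are heavy for some spare $b$ with $(b,j)$ not regular. By Lemma 4(a), $\mathbb E|D|=O(k/n)$. Call $J$ *good* if the following hold:

1. $|y_j-u_j|^Te_J\le18d_j+n^{-1/2}$ for each clean $j$, and $d^Te_J\le18\|d\|_2+1$.
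2. $|J\cap(W\cup C)|\le18\sqrt{2k}$ and $|D|\le n^{1/4}$.
3. Inequality (4) holds for every spare vector and every $y'_j$.
4. No $y_j'$ has five heavy indices in $J$.

A given set of five indices lies in $J$ with probability $O(n^{-5/2})$. By (3), (4) and Markov's inequality, the probability that $J$ is not good is

$$p=O\big(n^{-3}+kn^{-5/4}+k'n^{-5/2}\big). \tag{8}$$

The next lemma shows that a weak index raises our lower estimate of $Z$ by more than a crowded index reduces it.

**Lemma 6** *If $J$ is good, then*

$$Z\ge1+\frac{0.4\kappa\,|J\cap W|-0.3\kappa\,|J\cap C|-2|D|}t . \tag{9}$$

*Proof* We construct a vector $x=e_J+z\ge0$ supported on $J$ and satisfying $\|Bx\|_\infty\le\tau$.

*Construction.* Put $z_j:=-1$ on $D$. On $J\setminus D$, put $z_j:=\kappa$ for weak $j$ and $z_j:=-\kappa/2$ for crowded $j$. Let $L$ be the set of clean indices in $J\setminus D$. We choose $z_L$ so that $y_j^Tx=\tau$ for all $j\in L$. By (2), these equations read

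$$z_L=-(U_{LL})^{-1}\Big[\beta\Big(\sum_{l\notin L}z_l\Big)e+(Y-U)_{L*}\,x\Big]. \tag{10}$$

Condition 2 and (7) give $\sum_{l\notin L}|z_l|=o(\sqrt n)$. If $\|z_L\|_\infty\le1$, then $\|x\|_\infty\le2$, so condition 1 bounds the $j$th entry of the bracket by $36d_j+o(1)$ in absolute value. The matrix

$$(U_{LL})^{-1}=\frac1\alpha\Big(I-\frac{\beta}{\alpha+\beta|L|}ee^T\Big)$$

has absolute row and column sums at most $2/\alpha<3$. Thus the right-hand side of (10) maps the cube $\|z_L\|_\infty\le1$ into itself. Brouwer's theorem gives a solution, and this solution satisfies

$$\|z_L\|_\infty\le110\varepsilon=0.011,\qquad\|z_L\|_1\le108\,d^Te_J+o(t)=o(\sqrt n).$$

The last step uses condition 1 and Lemma 5. Consequently,

$$0\le x\le1.011e,\qquad\|z\|_1=o(\sqrt n),\qquad\beta e^Tx=1/\sqrt2+o(1).$$

*Rows with a clean index $j$.* If $j\in L$, then $y_j^Tx=\tau$. Otherwise $x_j=0$, and $y_j^Tx$ differs from $\beta e^Tx$ by at most $36\varepsilon+o(1)$. In both cases $0.7\le y_j^Tx\le\tau$.

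The vector $y_j$ vanishes on the support of $y_j'$. That support therefore has at most $\varepsilon^2/\beta^2$ elements, and $\|y'_j\|_1\le\varepsilon/\beta$. By condition 3, the light entries of $y'_j$ in $J$ sum to at most $0.05$. By condition 4, the heavy ones sum to at most $2$. Hence $0\le(y_j')^Tx\le1.011\cdot2.05<2.1$, and

$$-\tau\le-1.4\le B_{j*}x\le\tau .$$

*The remaining rows.* It suffices to show that $b^Tx\le\tau$ for each spare $b$. If $b$ has no heavy index in $J\setminus D$, then $b^Tx\le1.011\cdot1.05<\tau$. Otherwise let $j$ be such an index. The pair $(b,j)$ is regular, so Lemma 4(b) gives

$$b^Tx\le b^T(\sqrt2u_j+z_je_j)+\kappa/5 .$$

We bound the first term on the right according to the class of $j$.

- If $j$ is weak, (6) gives the bound $\sqrt2(1-\kappa)+\kappa$.
- If $j$ is crowded, the Cauchy–Schwarz inequality gives the bound $\|\sqrt2u_j-\frac\kappa2e_j\|_2=\big(2-\kappa+\kappa^2/4+o(1)\big)^{1/2}$.
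- If $j$ is clean, (6) gives the bound $\sqrt2(1-\frac1{50})+0.011$.

Each of these is at most $\sqrt2-\kappa/4$. Therefore $b^Tx\le\sqrt2-\kappa/20\le\tau$.

*The estimate of $Z$.* We have proved $\|Bx\|_\infty\le\tau$, so $\|x\|_2\le\sqrt{\rho_n}\,\tau$ by (5). Hence

$$\sum_{j\in J}y_j^Tx\le\|(Y_{JJ})^Te\|_2\,\|x\|_2\le t\tau Z .$$

The terms on the left equal $\tau$ for $j\in L$ and are nonnegative for $j\in D$. For the other indices $y_j=u_j$, and the term is

$$\tau+\alpha z_j+\beta e^Tz=\tau\big(1+z_j/2+o(1)\big).$$

Summing gives (9). □

*Proof of Theorem 1* For every $J$, the right-hand side of (9) is at most $2$, and $Z\ge0$. Lemmas 2 and 6 together with (7) therefore give

$$1\ge\mathbb EZ\ge1+0.1\kappa\,\frac kn-O(kn^{-3/2})-2p .$$

If $k\ge1$, then $p=o(k/n)$ by (8) and $k'\le n$, which is a contradiction. Hence $k=0$, every index is clean, and $D=\emptyset$.

Now $Z\ge1$ for good $J$, so $\Delta\le np=O(n^{-2}+k'n^{-3/2})=o(1)$. Also $Y_{jj}\ge\alpha-\varepsilon\ge\frac12$, so the second claim of Lemma 2 applies. Whenever $y_j'\ne0$, the vector $y_j$ has a zero entry. Thus

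$$k'\beta^2\le\|Y-U\|_F^2=O\big(n^{-2}+k'n^{-3/2}\big).$$

Since $\beta^2=(\frac12+o(1))/n$, this forces $k'=0$. So $B=Y$ and $\|d\|_2=\|Y-U\|_F=O(1/n)$.

By the Cauchy–Schwarz inequality, both sums in condition 1 are now $O(n^{-3/4})$ for every possible $J$. Conditions 2–4 hold trivially, because $k=k'=0$. Hence $p=0$ and $\Delta=0$. A final application of Lemma 2 gives $B=Y=U$. □

## 4 Preconditioners with more rows

A matrix with $m$ rows gives an upper bound at the cost of at most $2m$ linear programs. As in Corollary 1, the worst-case ratio on nonnegative instances is the least distortion of such a matrix. Additional rows help only in steps.

**Theorem 2** *Fix an integer $s\ge1$. Suppose that $m/n^{(s+1)/2}\to\infty$ and $m/n^{(s+2)/2}\to0$. Then*

$$\inf_{B\in\mathbb R^{m\times n}}\rho(B)=\Big(\frac12+o(1)\Big)\sqrt{\frac ns}.$$

*For $s=1$, the first assumption can be replaced by $m\ge n$.*

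*Proof* Fix $\sigma\in(0,1)$. For the lower bound, scale a nonzero $B$ so that $\max_{x\in\mathcal S}\|Bx\|_\infty=1$, and let $\mathcal R$ list the $2m$ parts of its rows. Here call an entry heavy if it exceeds $\delta:=\sigma/(4s+8)$. Split each $b\in\mathcal R$ into its heavy part $b'$ and its light part $b''$.

Let $J$ be a uniformly random set of size $t=\lceil\sqrt{sn}\rceil$. By Lemma 3, with probability $1-o(1)$ we have

$$(b'')^Te_J\le\frac t{\sqrt n}\|b''\|_2+\sigma\qquad\text{for all }b\in\mathcal R .$$

The expected number of $(s+1)$-element subsets of $J$ that are heavy for a common $b$ is $O(m(t/n)^{s+1})=o(\sqrt n)$. Choose $J$ that satisfies the displayed inequalities and has $o(\sqrt n)$ such subsets. Delete one index from each subset. The indicator vector $x$ of the remainder has $\|x\|_2^2=(1-o(1))\sqrt{sn}$, and

$$b^Tx\le\sqrt s\,\big(\|b'\|_2+\|b''\|_2\big)+\sigma+o(1)\le\sqrt{2s}+\sigma+o(1)$$

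for all $b\in\mathcal R$. As $\sigma$ is arbitrary, the lower bound follows.

For the upper bound we use a Turán-type construction. Split the indices into $q:=\lceil\sigma\sqrt n\rceil$ blocks of nearly equal size, and put $\gamma:=\sqrt{sn}$. Let $B$ have a row $(\frac\gamma se_K+e)^T$ for each $s$-element set $K$ contained in one block. There are $O(n^{(s+1)/2})$ rows, hence at most $m$ for large $n$. Each has squared norm $2n+2\gamma$.

For $x\ge0$, let $\mu$ be the largest mean of $x$ over these sets $K$. Then $\|Bx\|_\infty=\gamma\mu+e^Tx$. Fewer than $s$ entries of each block exceed $\mu$, and no entry exceeds $s\mu$. Therefore

$$\|x\|_2^2\le\mu\,e^Tx+qs^3\mu^2\le\Big(\frac1{4\gamma}+\frac{qs^3}{\gamma^2}\Big)\|Bx\|_\infty^2 .$$

This gives $\rho(B)\le(\frac12+2\sigma s^{5/2}+o(1))\sqrt{n/s}$, and again $\sigma$ is arbitrary. For $s=1$, the construction has exactly $n$ rows. □

Suppose that a polytope in the nonnegative orthant dominates $\mathcal S$ entrywise. Its vertices $b$ then satisfy $\max_b b^Tx\ge1$ for all $x\in\mathcal S$. Theorem 2 thus shows that the factor obtained in [7] for the ball is asymptotically optimal among all dominating polytopes with $o(n^{3/2})$ vertices.

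## 5 Recognition of the preconditioners

**Proposition 2** *Deciding whether $B\in\mathcal B^+$ is co-NP-hard, even for rational $B\ge0$ with three nonzero entries in each row and column.*

*Proof* Let $N\in\{0,1\}^{n\times n}$ have three ones in each row and column, where $3$ divides $n$. Deciding whether $Nx=e$ has a binary solution is NP-complete. This is exact cover by 3-sets with every element in exactly three sets [4].

On $P:=\{x\ge0;\ Nx\le e\}$ we have $x\le e$ and $\|x\|_2^2\le e^Tx\le n/3$. A binary solution of $Nx=e$ attains $n/3$.

Conversely, let $x\in P$ satisfy $\|x\|_2^2>\frac n3-\frac14$. Then $\sum_jx_j(1-x_j)<\frac14$, so a nearest binary vector $\hat x$ has $\|x-\hat x\|_1<\frac12$. Thus $N\hat x<\frac32e$ and $e^T\hat x>\frac n3-\frac34$. Integrality gives $N\hat x\le e$ and $e^T\hat x\ge n/3$, whence $N\hat x=e$.

Put $\theta:=\lfloor8n/\sqrt3\rfloor/(8n)$, so that $\frac n3-\frac14\le n\theta^2<\frac n3$. By homogeneity, $\theta N\in\mathcal B^+$ if and only if $\|x\|_2^2\le n\theta^2$ on $P$. This holds exactly when there is no binary solution. □

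## 6 Conclusion

In the nonnegative case, the factor $n$ of [6] can be improved to $\rho_n\approx(\sqrt n+1)/2$, and for large $n$ no further. One fixed matrix achieves this. Adapting the preconditioner to the instance does not improve the worst case.

Two questions remain open. First, our proof gives a very large $n_0$, and we do not know whether Theorem 1 holds for every $n\ge2$. Second, the polytopes in Corollary 1 are built from fine nets of $\mathcal S$. The exact gap for a prescribed number of facets is not determined here.
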